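# The Exact Limits of Online-to-Batch Conversion When the Dependence Rule Is Known

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how well online algorithms can be converted for batch learning from dependent samples. Examples sit at finitely many *sites*, and the training sites and test site follow an arbitrary joint law. The learner knows this law and sees the sites. For every such law and every regret bound, we prove that the best expected excess loss, in the worst case over problems with bounded loss, *equals* the value of a chain-covering linear program. A black-box conversion attains this value.

For binary partial concept classes, we deduce that all online-learnable problems are learnable exactly when the sample contains arbitrarily long *stationary* histories of the test site, with probability tending to 1. For PAC-learnable problems, the histories must be *exchangeable*. The two conditions are far apart, even when all sites have the same marginal and the test site is independent of the sample. For every $\epsilon>0$ and infinitely many $n$, we construct such a sample of size $n$ on which every mistake bound $M$ converts to error at most $M/n^{1-\epsilon}$, while a partial class of VC dimension $O(1/\epsilon)$ forces error at least $1/2-\epsilon$. Finally, we show that hiding the sites can raise the optimal error from $O(1/n)$ to nearly $1/2$.

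**CCS CONCEPTS**

• Theory of computation → Machine learning theory.

**KEYWORDS**

Online-to-Batch Conversion; Dependent Samples; Minimax Error

## 1 INTRODUCTION

An online learner predicts labels one at a time and must perform well on every admissible sequence. A batch learner receives a training set and is judged on a test example. If the examples are i.i.d., any online learner yields a batch learner: stop it at a random time and use its next prediction.

An online guarantee makes no reference to independence, so one expects some conversion to survive when independence is removed. Tao and Lu [22] pursued this expectation. They showed how to use an online algorithm as a black box to obtain small *empirical* error on an arbitrary sample. Small test error then requires a separate generalization theorem. Other conversions bound the test error directly under sufficient conditions such as mixing.

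This leaves two basic questions. Under precisely which kinds of dependence is conversion possible, and at what cost? And does the robustness of online learners help, or would any learner designed for i.i.d. data tolerate the same dependence?

We answer both questions when the learner knows how the sample was collected. Following Chen, Valiant, and Valiant [7], we place arbitrary unknown examples at finitely many *sites*, such as times, locations, or states of a process. A known *dependence rule* draws the training sites and the test site, and the learner sees which sites were drawn. The rule can be any probability distribution.

Our first result is an exact formula (Theorems 1 and 2). A *chain* is a sequence of prediction tasks in which each test site belongs to all later training sets. Every fractional decomposition of the rule into chains gives a black-box conversion. We prove that the cheapest decomposition is optimal, with no loss even in the constant, for every rule and every regret bound. Optimality is in the worst case over problems with losses in $[0,1]$. It holds against all batch learners, including those that do not use the online algorithm.

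For binary classification with partial concept classes, this gives necessary and sufficient conditions for learning (Theorems 3 and 4). All problems with a finite mistake bound are learnable exactly when the sample asymptotically contains arbitrarily long stationary histories of the test site. For all problems of finite VC dimension, stationarity is replaced by exchangeability.

We then show that online robustness helps by almost the largest possible amount (Theorem 5). There are rules with identical marginals and an independent test site under which online learners extract the value of $n^{1-\epsilon}$ independent examples from $n$ dependent ones. Under the same rules, a partial class of VC dimension $O(1/\epsilon)$ cannot be learned appreciably better than by guessing.

Finally, we prove that our extra information is needed (Theorem 6). A learner that sees only the examples, as in [22], can be forced to error nearly $1/2$ where our conversion has error at most $8/n$.

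Our lower bounds use problems built for the purpose. They delimit what generic methods can guarantee, and particular classes may be easier. We do not claim that an optimal decomposition can be computed efficiently.

Section 2 formalizes the problem, and Section 3 reviews earlier work. Sections 4 and 5 prove the exact formula. Section 6 treats binary classification, Section 7 proves the separation, and Section 8 considers learners that cannot see the sites. Section 9 concludes.

## 2 PROBLEM FORMALIZATION

### 2.1 Models of learning

A *problem* $\mathscr P$ consists of an instance space $\mathcal X$, a finite label space $\mathcal Y$, a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ with $\ell(y,y)=0$, and a collection of *targets*. A target is a pair $(\mathcal U,h^*)$, where $\mathcal U\subseteq\mathcal X\times\mathcal Y$ is a nonempty set of admissible examples and $h^*:\mathcal X\to\mathcal Y$ is a benchmark. Learners know the problem but not the target. The *excess loss* of predicting $\hat y$ on $(x,y)$ is
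$$\ell(\hat y,y)-\ell(h^*(x),y).$$

Agnostic learning of a class $\mathbb H$ has the targets $(\mathcal X\times\mathcal Y,h)$ for $h\in\mathbb H$. A problem is *realizable* if every target satisfies $h^*(x)=y$ throughout its set $\mathcal U$.

A *binary problem* is a realizable problem with labels $\{0,1\}$ and the zero-one loss. This is the same as a partial concept class [4]. Linear classification with a margin is a familiar example. A set of instances is *shattered* if each of its labelings is contained in the set $\mathcal U$ of some target. The *VC dimension* is the supremum of the sizes of shattered sets.

**The online model.** In each round an algorithm $\mathscr A$ receives an instance, predicts a label, and is told the true label. It has *regret bound* $\rho$ if, for every target and every sequence of $k$ examples from $\mathcal U$, its expected total excess loss is at most $\rho(k)$.

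Throughout, regret bounds are nonnegative and nondecreasing, with $\rho(1)\le1$. The last condition costs nothing, since $\rho(k)$ can be replaced by $\min\{\rho(k),k\}$. A binary problem has *mistake bound* $M$ if some deterministic algorithm errs at most $M$ times on every such sequence.

**The non-i.i.d. model.** Let $V$ be a finite set of sites. A *task* is a pair $(S,v)$ with $S\subseteq V$ and $v\in V$. It is *trivial* if $v\in S$. A *dependence rule* $\mathscr R$ is a probability distribution on tasks. Learning proceeds as follows.

1. An oracle chooses a target and a map $g:V\to\mathcal U$.
2. A task $(S,v)$ is drawn from $\mathscr R$.
3. The learner, which knows $\mathscr R$, receives the task, the example $g(u)$ for each $u\in S$, and the instance of $g(v)$.
4. The learner predicts the label of $g(v)$.

The *error* of a learner is the supremum, over the oracle's choices, of its expected excess loss. Let $\mathrm{err}(\mathscr P,\mathscr R)$ be the infimum of the error over all randomized learners.

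A rule is *standard of size $n$* if $S=\{u_1,\ldots,u_n\}$, each $u_i$ has the same distribution $\mathcal D$, and $v\sim\mathcal D$ is independent of $(u_1,\ldots,u_n)$. Standard rules produce samples of the kind considered in [22].

### 2.2 Optimal conversion

**Definition 1.** *The **conversion error** $\mathrm{opt}_\rho(\mathscr R)$ is the supremum of $\mathrm{err}(\mathscr P,\mathscr R)$ over all problems that have an online algorithm with regret bound $\rho$.*

**Problem 1.** *Determine $\mathrm{opt}_\rho(\mathscr R)$ for every $\mathscr R$ and $\rho$, and attain it using the online algorithm as a black box.*

**Remark 1 (what is known).** The map $g$ is hidden, so knowing $\mathscr R$ does not reveal the distribution of the examples. Nevertheless, our learner has more information than the one in [22]. Our lower bounds therefore apply to that learner too. Section 8 shows that our upper bounds cannot be extended to it.

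### 2.3 Two representative instantiations

**Time series.** Let $(u_t)$ be a stationary process on $V$. Train on $u_1,\ldots,u_n$, and test on an independent site with the same marginal. This rule is standard. Write $\beta(\tau)$ for the total variation distance between the joint law of $\big((u_t)_{t\le0},u_\tau\big)$ and the product of its two marginals.

**Lag patterns.** Let $V=\mathbb Z_N$ and fix a set $\Lambda$ of nonzero lags. Draw $v$ uniformly and put $S=v-\Lambda$. The choice $\Lambda=\{1,\ldots,n\}$ models forecasting from the last $n$ observations. Here the test site depends on the sample.

## 3 RELATED WORK

**Conversion with independent samples.** The mistake-bound model and an early conversion are due to Littlestone [18, 19]. Our conversion generalizes random stopping [13]. See [6] for general losses.

**Conversion with dependent samples.** Tao and Lu [22] control the empirical error through the worst-permutation mistake bound. Agarwal and Duchi [2] bound the test error of stable online algorithms on mixing processes. Abélès, Clerico, and Neu [1] derive generalization bounds for mixing data from online learning with delays, building on blocking [24] and interleaving [23]. Kuznetsov and Mohri [17] treat nonstationary series through a discrepancy measure. These guarantees rest on sufficient conditions and do not require knowledge of the full law. We assume that knowledge and find the optimal guarantee for each individual rule.

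**Learnability under dependence.** Positive results are known for Markov chains [3] and under Dobrushin's condition [8, 25], among other assumptions. Dawid and Tewari [9] relate learnability of a class under all stochastic processes to online learnability. Our question reverses the roles: we fix the dependence and ask whether all online-learnable problems can be learned.

**Known sampling designs.** Our model is a prediction version of that of Chen, Valiant, and Valiant [7], who study mean estimation and linear regression. They ask which interpretable properties of a design allow or forbid vanishing error. Theorem 4 answers the analogous question for generic binary classification.

**Tools.** Our covering program is a fractional analogue of the chain partitions of Dilworth [10] and Greene and Kleitman [11], for a relation that need not be transitive. Fractional covers have previously been used to prove upper bounds for dependent data [16, 20]. Our lower bounds use secret sharing for general access structures [15]; for an earlier use of secret sharing in learning lower bounds, see [14]. The separation adapts the dense Ruzsa–Szemerédi graphs [21] of Alon, Moitra, and Sudakov [5].

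## 4 A CHAIN-BASED CONVERSION

**Definition 2.** *A **chain** is a nonempty sequence of nontrivial tasks $(S_1,v_1),\ldots,(S_k,v_k)$ such that $v_i\in S_j$ whenever $i<j$.*

The test sites of a chain are distinct, so there are finitely many chains. Every nonempty subsequence of a chain is a chain.

**Definition 3.** *A **chain decomposition** of $\mathscr R$ assigns weights $w_C\ge0$ to chains so that*
$$\sum_{C\ni e}w_C=\mathscr R(e)\qquad\text{for every nontrivial task }e.\tag{1}$$
*Define*
$$\chi_\rho(\mathscr R)=\min_w\sum_C w_C\,\rho(|C|),\qquad \chi(\mathscr R)=\min_w\sum_C w_C,\tag{2}$$
*where $w$ ranges over chain decompositions.*

Chains of length one always give a decomposition. Hence both minima exist and $\chi(\mathscr R)\le1$. Given a decomposition $w$, we convert an online algorithm as follows.

```
Algorithm I
/* input: a task (S, v) with its examples */
1. if v is in S then return its known label
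2. draw a chain C containing (S, v), with probability proportional to w_C
3. initialize the online algorithm
4. for each task (S', v') preceding (S, v) in C, in order, do
5.     feed the example g(v') to the online algorithm
6. return its prediction on the instance of g(v)
```

By Definition 2, every example needed at Line 5 is in the training set.

**Theorem 1.** *If $\mathscr A$ has regret bound $\rho$, then Algorithm I has error at most $\sum_Cw_C\,\rho(|C|)$. With an optimal decomposition, its error is at most $\chi_\rho(\mathscr R)$.*

*Proof.* Fix the target and $g$. Trivial tasks contribute nonpositive excess loss. For a chain $C$ with test sites $v_1,\ldots,v_k$, let $a_{C,t}$ be the expected excess loss of $\mathscr A$ in round $t$ of the sequence $g(v_1),\ldots,g(v_k)$.

By (1), the probability that the task drawn is the $t$-th task of $C$ and that Line 2 selects $C$ is exactly $w_C$. Conditioned on this event, the expected excess loss is $a_{C,t}$. The total is therefore at most
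$$\sum_Cw_C\sum_t a_{C,t}\le\sum_Cw_C\,\rho(|C|).\qquad\square$$

**Corollary 1.** *Suppose that $\chi=\chi(\mathscr R)>0$ and that $\rho$ extends to a nondecreasing concave function on $[1,\infty)$. Then Algorithm I can achieve error at most $\rho(n^*)/n^*$, where $n^*=1/\chi$.*

*Proof.* Use a decomposition of total weight $\chi$. By (1), $\sum_Cw_C|C|\le1$. Apply Jensen's inequality with the weights $w_C/\chi$. □

Thus $1/\chi$ plays the role of an effective sample size. The next lemma is a convenient way to bound it.

**Lemma 1.** *Let $e_1,\ldots,e_N$ be jointly distributed random tasks whose laws average to $\mathscr R$. Suppose that the nontrivial entries of this list can be partitioned into chains, with at most $K$ chains in expectation. Then $\chi(\mathscr R)\le K/N$.*

*Proof.* Let $w_C$ be $1/N$ times the expected number of occurrences of $C$ in the partition. These weights satisfy (1). □

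**Example.** For a lag pattern, let $k$ be the greatest length of a sequence with $v_j-v_i\in\Lambda$ for all $i<j$. A uniformly random translate of such a sequence gives $\chi\le1/k$ by Lemma 1. No chain of positive weight is longer, so $\chi=1/k$. The last $n$ observations give $\chi=1/(n+1)$. If $N$ is even and $\Lambda$ consists of all odd lags, then $\chi=1/2$, although half of all sites are observed. □

**Remark 2 (heuristic algorithms).** The proof of Theorem 1 only runs $\mathscr A$ on sequences of distinct sites. Suppose that $\mathscr A$ makes at most $M$ mistakes on every permutation of $(g(u))_{u\in V}$, which is the worst-permutation bound of [22]. Then Algorithm I, with a decomposition of minimum total weight, misclassifies with probability at most $M\chi(\mathscr R)$. Neither realizability nor knowledge of $M$ is needed.

## 5 A SECRET-SHARING TECHNIQUE

We now prove that Algorithm I is optimal. Duality assigns a difficulty to each task, and secret sharing turns these numbers into an actual learning problem.

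**Lemma 2.** *There is a function $f$ from nontrivial tasks to $[0,1]$ such that*
$$\sum_e\mathscr R(e)f(e)=\chi_\rho(\mathscr R),\qquad \sum_{e\in C}f(e)\le\rho(|C|)\quad\text{for every chain }C.\tag{3}$$

*Proof.* Linear programming duality for (2) gives a real-valued $f$ satisfying (3). Replace it by $\max\{f,0\}$. The inequalities survive, because the tasks of $C$ with $f>0$ form a chain or the empty sequence, and $\rho$ is nonnegative and nondecreasing. The objective does not decrease, so it remains optimal. Chains of length one give $f\le\rho(1)\le1$. □

Let $\mathcal G$ be a set of nontrivial tasks. For $A\subseteq V$ and $v\notin A$, call $(A,v)$ *locked by $\mathcal G$* if $A\subseteq S$ for some $(S,v)\in\mathcal G$. Otherwise call it *open*.

**Lemma 3.** *For every $\mathcal G$ and every integer $q\ge2$, there is a finitely supported random assignment of examples $(x(u),y(u))_{u\in V}$, with $y(u)\in\mathbb Z_q$ and with $x(u)$ identifying $u$, such that:*

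1. *If $(A,v)$ is open, then $y(v)$ is a fixed function of $(x(u))_{u\in A\cup\{v\}}$.*
2. *If $(S,v)\in\mathcal G$, then $y(v)$ is uniform conditionally on $x(v)$ and all examples at $S$.*

*Proof.* Draw the labels independently and uniformly. For each open pair $(A,v)$, independently split $y(v)$ into *shares* in $\mathbb Z_q$, one for each site of $A\cup\{v\}$. The shares are uniform subject to summing to $y(v)$. Let $x(u)$ consist of $u$ and all its shares, indexed by the pairs they belong to. Property 1 follows by adding shares.

Now let $(S,v)\in\mathcal G$. The other labels and their shares are independent of $y(v)$ and its shares. Every open pair $(A,v)$ has $A\not\subseteq S$, so at least one of its shares is held outside $S\cup\{v\}$. The visible shares of $y(v)$ are therefore independent and uniform, whatever the value of $y(v)$. This proves Property 2. □

An assignment defines a realizable target: take $\mathcal U=\{(x(u),y(u)):u\in V\}$ and any $h^*$ that agrees with it.

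**Theorem 2.** *For every dependence rule $\mathscr R$ and every regret bound $\rho$,*
$$\mathrm{opt}_\rho(\mathscr R)=\chi_\rho(\mathscr R).$$
*The supremum in Definition 1 is approached by finite realizable problems.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $f$ from Lemma 2 and fix integers $q,J\ge2$. Put
$$\mathcal G_j=\{e:f(e)\ge j/J\},\qquad j=1,\ldots,J.$$
Apply Lemma 3 independently to these $J$ sets, and concatenate the resulting instances and labels at each site. Labels now lie in $\mathbb Z_q^J$. Let the loss be the fraction of incorrect coordinates. The problem $\mathscr P$ has one target for each possible assignment.

*The online algorithm.* At a site seen before, repeat its label. At a new site $v$, let $A$ be the set of sites seen so far. Decode every coordinate $j$ for which $(A,v)$ is open with respect to $\mathcal G_j$, and predict 0 in the others.

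Consider $k$ rounds, whose distinct sites appear in the order $v_1,v_2,\ldots$. The sets $\mathcal G_j$ are nested, so the coordinates left undecoded at $v_t$ are $1,\ldots,j_t$ for some $j_t\ge0$. The loss at $v_t$ is at most $j_t/J$. If $j_t>0$, there is a nontrivial task $(S_t,v_t)$ with
$$\{v_1,\ldots,v_{t-1}\}\subseteq S_t,\qquad f(S_t,v_t)\ge j_t/J.$$
These tasks, if there are any, form a chain of length at most $k$. By (3), the total loss is at most $\rho(k)$.

*The batch lower bound.* Let the oracle draw the assignment at random and set $g(u)=(x(u),y(u))$. On a task in $\mathcal G_j$, coordinate $j$ of the test label is uniform given everything the learner sees. Hence every learner has expected loss at least
$$\Big(1-\frac1q\Big)\frac1J\sum_{j=1}^J\mathscr R(\mathcal G_j)\ \ge\ \Big(1-\frac1q\Big)\Big(\chi_\rho(\mathscr R)-\frac1J\Big).$$
Some fixed assignment causes at least this loss. Let $q,J\to\infty$. □

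The lower bound is unchanged if the learner also sees the order and multiplicities of the training sites, since these are independent of the assignment.

## 6 CHARACTERIZING BINARY CLASSIFICATION

Theorem 2 uses vector labels. This section treats binary problems and develops the parallel theory for PAC learning.

### 6.1 Mistake bounds and VC dimension

**Definition 4.** *A **clique** is a nonempty set of nontrivial tasks $(S_i,v_i)$ such that $v_i\in S_j$ whenever $i\ne j$. Define $\psi(\mathscr R)$ in the same way as $\chi(\mathscr R)$, with cliques in place of chains.*

Any ordering of a clique is a chain, so $\chi\le\psi\le1$. Lemmas 1 and 2 hold for cliques with the same proofs.

**Lemma 4.** *Let $\mathcal G$ be a set of nontrivial tasks. There is a binary problem $\mathscr P$ with $\mathrm{err}(\mathscr P,\mathscr R)\ge\mathscr R(\mathcal G)/2$ such that:*

1. *If $\mathcal G$ contains no chain of length $M+1$, then $\mathscr P$ has mistake bound $M$.*
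2. *If $\mathcal G$ contains no clique of size $d+1$, then $\mathscr P$ has VC dimension at most $d$.*

*Proof.* Apply Lemma 3 with $q=2$, and take one target for each possible assignment. Property 2 of that lemma gives the error bound.

Use the online algorithm from Theorem 2. It errs only at new sites whose history is locked. The tasks of $\mathcal G$ witnessing these locks form a chain, which proves the first claim.

For the second claim, take $d+1$ instances that occur in one target. They belong to distinct sites, forming a set $W$. If every pair $(W\setminus\{v\},v)$ were locked, the witnesses would form a clique of size $d+1$ in $\mathcal G$. Hence one of these pairs is open. Its label is a function of the $d+1$ instances, and so is the same in every target containing them. The instances are not shattered. □

For the upper bound we use the one-inclusion theorem of Haussler, Littlestone, and Warmuth [12], which applies to partial classes [4]:

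> *A binary problem of VC dimension at most $d$ has a predictor with the following property. For any finite list of examples from one target, if each label is predicted from its instance and all the other examples, then at most $d$ predictions are wrong.*

**Theorem 3.** *Let $\chi=\chi(\mathscr R)$.*

1. *Every binary problem with mistake bound $M$ has $\mathrm{err}(\mathscr P,\mathscr R)\le M\chi$.*
2. *For every $M\ge1$, some binary problem with mistake bound $M$ has $\mathrm{err}(\mathscr P,\mathscr R)\ge\frac12\big(\chi-\frac1{M+1}\big)$.*
3. *If $\chi>0$, then for some $1\le M\le2/\chi$, some binary problem with mistake bound $M$ has*
$$\mathrm{err}(\mathscr P,\mathscr R)\ge\frac{M\chi}{4\ln(3/\chi)}.$$

*The same statements hold with $\psi$ in place of $\chi$ and "VC dimension at most $M$" in place of "mistake bound $M$".*

*Proof.* Part 1 follows from Theorem 1. For its VC version, draw a clique at Line 2 of Algorithm I, and give the examples at its other test sites to the one-inclusion predictor. Each clique $C$ then contributes at most $Mw_C$ to the error.

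For the other parts, take $f$ from Lemma 2 with $\rho\equiv1$. The set $\mathcal G_M=\{e:f(e)>1/(M+1)\}$ contains no chain of length $M+1$. Put $p_M=\mathscr R(\mathcal G_M)$. Lemma 4 gives a problem with mistake bound $M$ and error at least $p_M/2$. Part 2 follows because $\chi\le p_M+1/(M+1)$.

For Part 3, put $K=\lceil2/\chi\rceil-1$. Then
$$\chi=\int_0^1\mathscr R(f>t)\,dt\le\frac1{K+1}+\sum_{M=1}^K\frac{p_M}{M(M+1)}\le\frac\chi2+\ln\Big(\frac3\chi\Big)\max_{M\le K}\frac{p_M}{M}.$$
Choose the maximizing $M$. The proofs for cliques are identical. □

**Remark 3 (total classes).** The problem in Lemma 4 is a partial class. It can be made total, at the cost of one more online mistake, by enlarging the finite label space. Outside its domain, let each target take a new label that names the target. The first such label reveals the target. The batch lower bound persists because the oracle can stay inside the original domain. We make no corresponding claim for total classes with two labels.

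### 6.2 Stationarity and exchangeability

The two covering numbers have a probabilistic meaning.

**Definition 5.** *Let $\delta_k(\mathscr R)$ be the infimum, over all couplings of $(S,v)\sim\mathscr R$ with a stationary sequence of sites $(v_t)_{t\in\mathbb Z}$, of the probability that the following fails:*
$$v=v_0\quad\text{and}\quad v_{-k},\ldots,v_{-1}\in S.\tag{4}$$
*Define $\delta_k^{\mathrm{ex}}(\mathscr R)$ in the same way, using an exchangeable tuple $(v_{-k},\ldots,v_0)$.*

**Lemma 5.** *For every $k\ge1$,*
$$\frac{\delta_k}{k}\le\chi\le\delta_k+\frac1{k+1},\qquad \frac{\delta^{\mathrm{ex}}_k}{k}\le\psi\le\delta^{\mathrm{ex}}_k+\frac1{k+1}.$$

*Proof.* Fix a coupling with failure probability $\delta$, and consider the conditional law of the task given $(v_{-k},\ldots,v_0)$. Draw the stationary sequence. For $t=0,\ldots,k$, draw a task $e_t$ from this conditional law evaluated at $(v_{t-k},\ldots,v_t)$.

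By stationarity, each $e_t$ has law $\mathscr R$. Except with probability at most $\delta$, its test site is $v_t$ and its training set contains $v_0,\ldots,v_{t-1}$. The nontrivial tasks with this property form at most one chain. Make every other nontrivial task a chain by itself. Lemma 1 gives $\chi\le\delta+1/(k+1)$. In the exchangeable case, swap each entry of the tuple into the last position in turn. The successful nontrivial tasks then form a clique.

Conversely, take a decomposition of total weight $\chi$. With probability $w_C|C|$, choose the chain $C$ and a uniformly random task in it. With the remaining probability, choose a trivial task according to $\mathscr R$. The chosen task has law $\mathscr R$.

For a chain, repeat its test sites periodically, placing the chosen task at time 0. For a trivial task, repeat its test site forever. The resulting sequence is stationary. Condition (4) can fail only if the chosen task is among the first $k$ of its chain, which has probability at most $k\chi$.

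For a clique of size greater than $k$, use instead the test sites of the chosen task and of $k$ other members drawn without replacement. For a smaller clique or a trivial task, use a constant tuple. This tuple is exchangeable, and the failure probability is at most $k\psi$. □

**Theorem 4.** *For any sequence of rules $\mathscr R_1,\mathscr R_2,\ldots$, the following are equivalent.*

1. *$\mathrm{err}(\mathscr P,\mathscr R_n)\to0$ for every binary problem $\mathscr P$ with a finite mistake bound.*
2. *$\chi(\mathscr R_n)\to0$.*
3. *$\delta_k(\mathscr R_n)\to0$ for every fixed $k$.*

*The same equivalence holds for finite VC dimension, $\psi$, and $\delta_k^{\mathrm{ex}}$.*

*Proof.* Lemma 5 shows that Conditions 2 and 3 are equivalent, and Theorem 3 shows that Condition 2 implies Condition 1.

Suppose that $\chi(\mathscr R_n)\ge\eta>0$ for infinitely many $n$, and fix $M\ge2/\eta$. For each such $n$, Theorem 3 supplies a problem with mistake bound $M$ and error at least $\eta/4$ under $\mathscr R_n$. Put these problems on disjoint instance spaces and take the union of their targets. The first instance identifies the component, so the union has mistake bound $M$. It violates Condition 1.

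The VC case is the same, because a shattered set lies in a single component. □

**Example.** For a time series, put $v_t=u_{n+(t+1)\tau}$ and $k=\lceil n/\tau\rceil$. The sites $v_{-k},\ldots,v_{-1}$ belong to $S$. The site $v_0$ can be coupled to equal a test site independent of the sample, except with probability $\beta(\tau)$. Hence $\chi\le\beta(\tau)+\tau/n$, the familiar blocking bound.

Decay of correlations alone is not enough. Let $V=\{-1,1\}^m$, with coordinates evolving as independent symmetric Markov chains of one-step correlation $1/2$. Fix $n$ and let $m\to\infty$. With probability tending to 1, any two training sites have inner product above $2^{-n}m$, while the test site has inner product below $2^{-n}m$ with each of them. Such tasks contain no chain of length 3. By Lemma 4, a mistake bound of 2 permits error $1/2-o(1)$. □

## 7 SEPARATING ONLINE FROM PAC LEARNING

When the test site may depend on the sample, $\chi$ and $\psi$ are easy to separate. The lags $\{1,\ldots,n\}$ with $N>2n$ give $\chi=1/(n+1)$ and $\psi=1$.

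For a standard rule, the test site is independent of the sample and has no evident position in time. We show that the gap can nevertheless be almost as large.

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$ and put $r=\lceil12/\epsilon\rceil+1$. For infinitely many $n$, there is a standard rule $\mathscr R$ of size $n$ such that:*

1. *$\chi(\mathscr R)\le n^{-1+\epsilon}$. In particular, every binary problem with mistake bound $M$ has $\mathrm{err}(\mathscr P,\mathscr R)\le M/n^{1-\epsilon}$.*
2. *Some binary problem of VC dimension at most $r$ has $\mathrm{err}(\mathscr P,\mathscr R)\ge1/2-\epsilon$.*

### 7.1 A partition lemma

For a set $L$ of ordered pairs, write $B(L)$ for the set of their second coordinates.

**Lemma 6.** *For infinitely many $n$, there are a set $B$ of size $n$, a set $E\subseteq B\times B$ of size at least $(1-\epsilon)n^2$, and a partition of $B\times B$ into at most $n^{1+\epsilon}$ groups with the following properties.*

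- *(a) The pairs in a group have distinct second coordinates.*
- *(b) If $L$ is a group, $(\theta,b')\in L$, $b\in B(L)$, and $(\theta,b)\in E$, then $b=b'$.*
- *(c) There are no distinct $b_0,\ldots,b_r\in B$ and distinct groups $L_0,\ldots,L_r$ such that $b_j\in B(L_i)$ for all $j\ne i$.*

*Proof.* We obtain (a) and (b) by a bipartite variant of the construction in [5], and then obtain (c) by random splitting.

Choose an integer $c$ with $(2c+1)^{\epsilon/2}\ge11$, and let $m$ be large. Put
$$B=\{-c,\ldots,c\}^m,\qquad n=|B|,\qquad E=\{(\theta,b):|\langle\theta,b\rangle|\le m/4\}.$$
For a uniform pair, the inner product has mean 0 and variance at most $c^4m$. By Chebyshev's inequality, the fraction of pairs outside $E$ is at most $16c^4/m\le\epsilon$.

The number of $z\in\mathbb Z^m$ with $\|z\|^2\le m$ is at most
$$e^m\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^m<5^m.$$
Greedy coloring, refined by squared norm, therefore colors $B$ with at most $(c^2m+1)5^m$ colors so that distinct points of one color have equal norms and squared distance greater than $m$.

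Group the pairs $(\theta,b)\in E$ according to the sum $\theta+b$ and the color of $b$. Group the pairs outside $E$ according to $\theta$. For large $m$, the number $N$ of groups satisfies
$$N\le(4c+1)^m(c^2m+1)5^m+n\le11^m n\le n^{1+\epsilon/2}.$$

Property (a) is immediate, and (b) is vacuous for groups outside $E$. Suppose that a group inside $E$ contains $(\theta,b')$ and $(\theta',b)$ with $b\ne b'$. Then $\theta=\theta'+b-b'$ and $\|b\|=\|b'\|$, so
$$\langle\theta,b\rangle=\langle\theta',b\rangle+\tfrac12\|b-b'\|^2>m/4.$$
Thus $(\theta,b)\notin E$, which proves (b).

Now put $s=\lfloor n^{\epsilon/4}\rfloor+1$. Split each group into $s$ pieces by assigning its pairs independently and uniformly. This preserves (a) and (b), and leaves at most $Ns\le n^{1+\epsilon}$ groups.

In a violation of (c), any two of the sets $B(L_i)$ intersect, since $r\ge2$. By (a), the pieces $L_i$ must therefore come from distinct original groups. Fix those groups and the points $b_0,\ldots,b_r$. In each group, $r$ specified pairs must fall into one piece, which has probability at most $s^{-(r-1)}$. These events are independent across groups. Thus a violation exists with probability at most
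$$\big(nN/s^{r-1}\big)^{r+1}<1,$$
because $s^{r-1}>n^3\ge nN$. Some splitting satisfies (c). □

### 7.2 From the partition to a rule

*Proof of Theorem 5.* Order each group of Lemma 6 arbitrarily. Let $A(\theta,b)$ be the set of second coordinates of the pairs that precede $(\theta,b)$ in its group. Call an $r$-subset $K\subseteq B$ *$\theta$-free* if $K\subseteq A(\theta,b)$ for some $b$.

*The rule.* Fix an integer $Q\ge(n^{r-1}+1)/\epsilon$. A site is a pair $(b,\xi)$, consisting of a *base* $b\in B$ and a *tag* $\xi$. The tag has one coordinate $\xi_K\in\mathbb Z_Q$ for each $r$-set $K\ni b$. Call $r$ sites *tied* if their bases form an $r$-set $K$ and their $K$-coordinates sum to zero.

To draw the sample, choose $\theta\in B$ uniformly and take one site over each base. Draw the tags uniformly, subject to the sites over $K$ being tied whenever $K$ is not $\theta$-free. List the sites in uniformly random order. Draw the test site independently and uniformly.

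Different constraints involve different tag coordinates, and any $r-1$ coordinates in one constraint are independent and uniform. Each listed site is therefore uniform, so the rule is standard of size $n$. Moreover, no constrained $K$ lies inside $A(\theta,b)$. Consequently,
$$\text{given }\theta,\text{ the tags over }A(\theta,b)\text{ are independent and uniform.}\tag{5}$$

*Long chains.* For each group $L$, draw independent uniform tags $\xi^a$ for $a\in B(L)$. For each $(\theta,b)\in L$, form a task with test site $(b,\xi^b)$. Draw its training set from the sample law given $\theta$, conditioned on containing $(a,\xi^a)$ for all $a\in A(\theta,b)$.

By (5), this training set has the sample law given $\theta$. It is independent of $\xi^b$, because $b\notin A(\theta,b)$ by (a). The laws of the $n^2$ tasks therefore average to $\mathscr R$. Within each group, the nontrivial tasks form at most one chain. Lemma 1 gives $\chi(\mathscr R)\le n^{1+\epsilon}/n^2$, which proves Part 1.

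*No large cliques.* Let $\mathcal G$ consist of the nontrivial tasks $(S,v)$, with $v=(b,\xi)$, that satisfy both of the following:

- $S$ is a possible sample for some $\theta$ with $(\theta,b)\in E$.
- $v$ is not tied with any $r-1$ sites of $S$.

The test tag is uniform and independent of $S$, so a union bound gives
$$\mathscr R(\mathcal G)\ge1-\epsilon-(n^{r-1}+1)/Q\ge1-2\epsilon.$$

Suppose that $(S_i,v_i)$, for $i=0,\ldots,r$, form a clique in $\mathcal G$. Let $b_i$ be the base of $v_i$, and let $\theta_i$ witness the first condition. Any two of the distinct sites $v_i$ lie in a common sample, so their bases are distinct. By the second condition, no $r$ of these sites are tied.

For each $i$, the sites $v_j$ with $j\ne i$ lie in $S_i$ and are not tied. Their bases therefore form a $\theta_i$-free set. Hence there is a pair $(\theta_i,b_i')$, lying in some group $L_i$, with
$$\{b_j:j\ne i\}\subseteq A(\theta_i,b_i')\subseteq B(L_i).\tag{6}$$

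By (c), $L_i=L_j=L$ for some $i\ne j$. Then $b_i,b_j\in B(L)$, and (b) gives $b_i'=b_i$ and $b_j'=b_j$. By (a) and (6), the pair $(\theta_j,b_j)$ precedes $(\theta_i,b_i)$ in $L$, and $(\theta_i,b_i)$ precedes $(\theta_j,b_j)$. This is a contradiction.

Thus $\mathcal G$ contains no clique of size $r+1$, and Lemma 4 proves Part 2. □

## 8 THE COST OF OBLIVIOUSNESS

For a standard rule, call a learner *oblivious* if it receives only the list $g(u_1),\ldots,g(u_n)$ and the test instance. It may know $\mathscr R$, but it does not see the sites. The conversions of [22] are oblivious. No such learner can match Theorem 1 in general.

**Theorem 6.** *For every $n\ge2$, there are a standard rule $\mathscr R$ of size $n$ and a binary problem with mistake bound 4 on which Algorithm I achieves error at most $8/n$, while every oblivious learner has error at least $1/2-2^{-n}$.*

*Proof.* All arithmetic on bits is modulo 2. The sites are the pairs $(i,a)$ with $i\in[n]$ and $a\in\{0,1\}^n$. Put
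$$\kappa\big((i,a),(j,b)\big)=a_j+b_i,$$
and say that two sites *clash* if $\kappa=1$. Draw a uniform symmetric $n\times n$ binary matrix. The sample consists of the sites $(i,\text{row }i)$ in uniformly random order, and the test site is independent and uniform.

This rule is standard, and no two training sites clash. Given the sample, the vector $\boldsymbol\kappa=(\kappa(u_t,v))_{t\le n}$ is uniform. The task is trivial exactly when $\boldsymbol\kappa=\mathbf0$.

*The upper bound.* Condition on the test index being $j$. Let $I$ consist of $j$ and the other indices whose training sites do not clash with $v$. Then $I$ is a uniform subset of $[n]$ containing $j$. Given $I$, the test site and the training sites indexed by $I\setminus\{j\}$ are uniform among pairwise nonclashing tuples with those indices.

Now draw an auxiliary sample, with site $v_j$ at index $j$, and an independent uniform two-coloring of $[n]$. The color class of $j$, together with its sites, has exactly the law just described. We can therefore extend it to a task with test site $v_j$, distributed as $\mathscr R$ conditioned on test index $j$. The nontrivial tasks of each color form at most one clique. Lemma 1 gives $\chi(\mathscr R)\le2/n$, so mistake bound 4 converts to error at most $8/n$.

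*The problem.* Let $W$ be a set of $|V|$ names. A target has a graph $G$ on $W$, labels $y:W\to\{0,1\}$, and the following hint bits.

- Each pair $\{a,b\}$ has the hint $H_{ab}=y(a)+y(b)+\mathbb 1_{ab\in G}$.
- Each 4-set $A$ and name $b\notin A$ have a hint $H_{A,b}$. It equals $y(b)$ if $A$ is the union of two disjoint edges, and is arbitrary otherwise.

Each hint is split into additive shares among the names in its subscript. An instance consists of a name and its shares. There is one target for every such choice of graph, labels, hints, and shares.

The online algorithm answers repeated names from memory. It takes the first name $a$ as an anchor and predicts $H_{ab}+y(a)$ on each new name $b$. A mistake reveals an edge $ab$. It then takes the next new name as an anchor and repeats the procedure, so the next revealed edge is disjoint from the first. Afterwards it predicts $H_{A,b}$, where $A$ is the union of the two edges. It errs only on the two anchors and the two revealing names.

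*The lower bound.* Let the oracle name the sites by a uniformly random bijection, and let $G$ be the image of the clash graph. Labels, unconstrained hints, and shares are chosen uniformly and independently, subject to the required sums. Write $y(u)$ for the label of the name of site $u$.

Condition on a nontrivial task, its listing, and $y(v)$. The visible names are uniformly random distinct names, and the training labels are uniform. Any hint with a holder outside $S\cup\{v\}$ contributes only independent uniform shares. Every edge within $S\cup\{v\}$ touches $v$, so every fully visible hint $H_{A,b}$ is unconstrained. Pair hints within $S$ are determined by the training labels. The remaining hints are
$$y(u_t)+y(v)+\kappa(u_t,v),\qquad t=1,\ldots,n.$$

The conditional law of the learner's view therefore depends only on $\boldsymbol\kappa+y(v)\mathbf1$. The pair $(y(v),\boldsymbol\kappa)$ is uniform, and flipping all its bits preserves this vector while changing the test label. Conditioned on $\boldsymbol\kappa\notin\{\mathbf0,\mathbf1\}$, every oblivious learner thus errs with probability $1/2$. This event has probability $1-2^{1-n}$, which proves the theorem. □

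## 9 CONCLUSIONS

When the dependence rule is known and the sites are visible, the worst-case error of online-to-batch conversion is exactly the cost of decomposing the rule into chains. For binary partial classes, stationary histories are necessary and sufficient for learning all online-learnable problems, and exchangeable histories play the same role for PAC-learnable problems. These requirements can differ by a nearly linear factor in effective sample size, even with identical marginals and an independent test site. This confirms the intuition of Tao and Lu that online robustness has value under dependence, although oblivious learners cannot always realize that value.

We leave open the corresponding characterizations for oblivious learners and for total binary classes.
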